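# Availability Without Locality: Random Errors and Erasures in Binary Majority-Logic Decodable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary linear code has availability $t$ if every symbol can be computed from each of $t$ disjoint sets of other symbols. When these sets are small and numerous, majority-logic decoding corrects far more random errors and erasures than the worst-case guarantees of $\lfloor t/2\rfloor$ and $t$. When they are large, the votes can be useless. We ask whether the code itself keeps its advantage, and show that under optimal decoding it does, whatever the sizes of the sets.

Every binary linear code of length $n$ and availability at least four corrects all but a vanishing fraction of the error patterns of any weight up to $n^{1/30}$. Availability three does not guarantee even two random errors, and no fixed availability guarantees more than $O(n^{1/3})$.

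For erasures, availability two suffices to correct almost all patterns of weight $o(\sqrt n)$. At erasure probability $\xi/\sqrt{2n}$ with fixed $\xi<1$, the expected number of unrecoverable symbols is bounded. For availability two, the threshold $\xi=1$ is best possible.

## I. Introduction

A locally recoverable code (LRC) is described by its *availability* $t$, the number of disjoint recovery sets of each symbol, and its *locality* $r$, the largest size of such a set. Each recovery set casts one vote in majority-logic decoding (MLD), which corrects any $\lfloor t/2\rfloor$ errors or any $t$ erasures [2]. These guarantees do not involve $r$.

Random noise is usually much easier to correct, as Krichevskiy showed for Reed–Muller codes [3]. Ly, Soljanin, and Whiting [1] recently proved this for all binary linear LRCs with fixed $r$ and $t=\omega(\log n)$. Their analysis depends on locality. Over a binary symmetric channel (BSC) with flip probability $p_f$, a vote has bias $(1-2p_f)^r$. If $t$ is fixed and $r$ is proportional to $n$, any unbounded number of random errors therefore destroys the votes.

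This raises the question studied here. *Is the gap between worst-case and typical performance due to locality, or does availability alone force it?* Minimum distance alone does not force it. For fixed $e$, a primitive $e$-error-correcting BCH code has at most $(n+1)^e$ syndromes. It fails on almost all patterns of $e+1$ errors, and on every pattern of more than $e\log(n+1)$ erasures.

Codes with availability and unrestricted locality are also studied as codes with disjoint repair groups and as all-symbol private information retrieval codes [4], [5]. The closest result to ours is due to Rao and Vardy [6] and, independently, Wootters [7]: availability two forces redundancy $\Omega(\sqrt n)$. Li and Wootters [8] strengthened this for systematic linear batch codes.

Large redundancy is necessary for correcting random noise, but it is not sufficient. Applying the bound of [6], [7] to shortened codes gives $o(n^{1/3})$ random erasures (Section III-A). It gives nothing for errors. For fixed $t$, we know of no earlier guarantee of more than $\lfloor t/2\rfloor$ random errors.

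### Contributions

All results concern binary linear codes, and none assumes a bound on locality.

- **Polynomially many random errors:** If $t\ge4$, minimum-distance decoding corrects almost all error patterns of any weight up to $n^{1/30}$ (Theorem 1). This result is asymptotic, and we do not give an efficient decoder.
- **A sharp erasure threshold:** If $t\ge2$, the weight enumerator at $\xi/\sqrt{2n}$ is bounded by an explicit function of $\xi<1$. In particular, Gaussian elimination corrects almost all patterns of $o(\sqrt n)$ erasures (Theorem 2).
- **Limits of availability:** The hypothesis $t\ge4$ cannot be weakened, and the threshold $\xi=1$ is optimal for $t=2$. For every fixed $t$, some codes fail at $O(n^{1/3})$ errors and some at $O(\sqrt n)$ erasures (Theorem 3).

Section II gives the definitions and two algebraic consequences of availability. Section III treats the BSC and the binary erasure channel (BEC). Section IV presents the limiting examples, and Section V concludes.

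Throughout, $\log$ is the binary logarithm, $[n]=\{1,\dots,n\}$, and entropies and divergences are in nats. An *index* is an element of $[n]$.

## II. Codes with Availability

### A. Availability and Correctable Patterns

**Definition 1.** A linear code $\mathscr C\subseteq\mathbb F_2^n$ has *availability* $t$ if for every $i\in[n]$ there are pairwise disjoint sets $R^{1,i},\dots,R^{t,i}\subseteq[n]\setminus\{i\}$ such that
$$c_i=\sum_{j\in R^{a,i}}c_j\qquad\text{for all }\mathbf c\in\mathscr C,\ a\in[t].$$

In the notation of [1], $\mathscr C$ is an $(n-1,t)_a$-LRC. Fix a parity-check matrix with columns $h_1,\dots,h_n$. For a set or tuple $E$ of indices, the *syndrome* $\sigma(E)$ is the sum of the corresponding columns, counted with multiplicity.

**Definition 2.** An error pattern $E\subseteq[n]$ is *correctable* if no other set of size at most $|E|$ has syndrome $\sigma(E)$. An erasure pattern is *correctable* if it contains the support of no nonzero codeword.

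We write $P_{\rm fail,block}$ for the probability that the channel produces an uncorrectable pattern.

### B. Majority-Logic Votes as Linear Functionals

**Example 1.** Fix $t$, and take a generator matrix made of $t+1$ independent, uniformly random, invertible $k\times k$ blocks. Each block is an information set, so the code has availability $t$. A given nonzero word lies in the dual with probability at most $1/(2^k-1)$, so some such codes have dual distance $\Omega(n)$. Every possible recovery set of these codes has linear size. Thus no choice of recovery sets brings them within the scope of [1].

We will use the votes algebraically. Each recovery set gives a dual codeword, and hence a linear functional $f_{a,i}$ on syndromes with
$$f_{a,i}(h_j)=1\iff j\in R^{a,i}\cup\{i\}.$$
For a subspace $U$ of the syndrome space, define its set of *twins* by
$$\operatorname{Tw}(U)=\{j:\ h_j+h_l\in U\text{ for some }l\ne j\}.$$

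**Lemma 1.** *Let $\dim U=\rho$.*

*(a) If $t\ge2$, at most $\binom{\rho+1}2$ indices $j$ satisfy $h_j\in U$.*

*(b) If $t\ge4$, then $|\operatorname{Tw}(U)|\le2\rho^3$.*

*Proof.* Part (a) is the product argument of [6], [7]. The function $f_{1,j}f_{2,j}$ equals $1$ at $h_j$ and $0$ at every other column. Hence the functions with $h_j\in U$ are linearly independent on $U$. They lie in the span of the $\binom{\rho+1}2$ products of two coordinate functions of $U$.

For (b), partition $\operatorname{Tw}(U)$ according to the class of $h_j$ modulo $U$, and choose a root in each part. At least half of the twins are not roots. For a non-root $j$ with root $l(j)$, put $z_j=h_j+h_{l(j)}\in U$. Choose three recovery sets of $j$ that avoid $l(j)$, and let $q_j$ be the product of their functionals. Then $q_j(z_j)=1$.

If $j'$ is another non-root, then $j\notin\{j',l(j')\}$, and one of the three sets avoids both $j'$ and $l(j')$. Thus $q_j(z_{j'})=0$. The $q_j$ are therefore linearly independent cubic forms on $U$, so there are at most $\rho^3$ of them. ∎

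## III. Analysis of Decoding Capability Without Locality

### A. Worst-Case and Typical Guarantees

*Worst case.* A codeword with $c_i=1$ has a nonzero entry in every recovery set of $i$. The minimum distance is therefore at least $t+1$.

*Typical case.* Expose $w$ random erasures one at a time, as is done for Reed–Muller codes in [9]. By Lemma 1(a), the $i$-th erased column lies in the span of the earlier ones with probability at most $i^2/(n-i)$. This proves correctability for $w=o(n^{1/3})$. Reaching $\sqrt n$ needs a different argument. For errors, Lemma 1(a) cannot suffice, because it holds for the code in Theorem 3(a).

### B. Binary Symmetric Channel (BSC)

**Theorem 1 (Availability four corrects polynomially many errors).** *There is a sequence $\delta_n\to0$ with the following property. For every binary linear code of length $n$ and availability $t\ge4$, and every $w\le n^{1/30}$, at most a fraction $\delta_n$ of the error patterns of weight $w$ are uncorrectable. Consequently, $P^{\rm BSC}_{\rm fail,block}\to0$ uniformly over these codes when $p_f\le\frac12n^{-29/30}$.*

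The idea is as follows. Suppose that a random pattern can be exchanged for another with the same syndrome. We show that almost every new index is determined, up to boundedly many choices, by a single old index. Otherwise the new columns would have too large a rank. We then show that exchanges of this restricted kind are too rare.

The proof uses Lemmas 2–4, which do not involve availability and are stated and proved directly after it.

*Proof.* Put $\lambda=n^{1/30}$ and $\eta=10^{-3}$. There are only $o\big(\binom nw\big)$ patterns of weight less than $w$. It therefore suffices to show that almost every $w$-set has a syndrome shared by no other $w$-set. The statement about the BSC then follows from concentration of the error weight.

Suppose instead that, for some fixed $\varepsilon>0$ and along a sequence of codes with $n\to\infty$, at least a fraction $\varepsilon$ of the $w$-sets share their syndrome with another. The columns are distinct, so $2\le w\le\lambda$. Implied constants may depend on $\varepsilon$.

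*Step 1: A random exchange.* Let $E$ be a uniform $w$-set. Let $E'$ be uniform among the other $w$-sets with the same syndrome, with $E'=E$ if there are none. Then $E'$ is also uniform, and $\mathbb E|E'\setminus E|\ge\varepsilon$. Define a law on triples by
$$Q(E,E',y)=\frac{\Pr(E,E')\,\mathbf 1[y\in E'\setminus E]}{\mathbb E|E'\setminus E|}.$$
From now on the triple has law $Q$. Let $X$ be a uniformly random ordering of $E$. Let $Y=(y,Y')$, where $Y'$ is a uniformly random ordering of $E'\setminus\{y\}$.

Each value of $X$, and each value of $Y$, has probability at most $w/\big(\varepsilon\, w!\binom nw\big)$. With $\Lambda=2\lambda/\varepsilon$ and $n$ large, we thus have
$$\sigma(X)=\sigma(Y),\qquad Q(X=\mathbf z),\ Q(Y=\mathbf z)\le\Lambda n^{-w}\quad\text{for all }\mathbf z\in[n]^w.\tag{1}$$
Let $\mu$ be the law of $y$. By (1), $\mu(j)\le\Lambda/n$ for all $j$.

*Step 2: A small subspace contains the new column.* Given another law $\nu$ on $[n]$, an *$M$-sample* consists of $3M$ independent indices: $M$ of law $\mu$, $M$ of law $\nu$, and $M$ uniform.

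Let $M_0\ge\lambda^3$. Lemma 2 supplies an integer $M\in[M_0,M_0\lambda^{0.1}]$ and a map $V$ from syndromes to subspaces of dimension at most $\kappa M$, where $\kappa$ is an absolute constant. With probability at least $1-\eta$, the subspace assigned to the syndrome of an $M$-sample contains the column of its first $\mu$-index.

Let $W$ be independent of $(X,Y)$ and consist of independent indices: $M-1$ of law $\mu$, $M$ of law $\nu$, and $M-w+1$ uniform. We claim that
$$\Pr\big[h_y\notin V(\sigma(X)+\sigma(W))\big]\le\eta+o(1).\tag{2}$$
Put $N=\lfloor M/w\rfloor$. Form $N-1$ blocks of length $w-1$ from the uniform indices of $W$, and insert $Y'$ among them at a random place. Since $\Lambda/N\to0$, Lemma 3(b) lets us treat the $N$ blocks as uniform and independent of $y$, at a cost of $o(1)$ in total variation. Then $y$, the blocks, and the rest of $W$ form an $M$-sample. As $\sigma(X)=h_y+\sigma(Y')$, this proves (2).

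*Step 3: The new index depends strongly on some old index.* Put $K=\lambda^{12}$. Call position $i$ *heavy* if, at the realized values,
$$Q(X_i\mid y,X_1,\dots,X_{i-1})>K/n.$$
We claim that
$$Q(\text{no position is heavy})\le\eta+o(1).\tag{3}$$
Apply Step 2 with $\nu$ uniform and $M_0=\lambda^{14.1}$. Let $\widetilde X$ agree with $X$ before the first heavy position, and have fresh uniform entries from that position on. Given $y$ and the first $i-1$ entries of both tuples, each value of $\widetilde X_i$ has probability at most $(K+1)/n$.

Insert each $\widetilde X_i$ at a random place among its own $N-1$ uniform indices of $W$, where $N=\lfloor M/w\rfloor$. By Lemma 3(a), convexity, and the chain rule, the joint law of these $w$ lists given $y$ has divergence at most
$$w(K+1)/N=O(\lambda^{-0.1})$$
from the uniform law. Hence, up to $o(1)$ in total variation, $\sigma(\widetilde X)+\sigma(W)$ is independent of $y$. Lemma 1(a) now gives
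$$\Pr\big[h_y\in V(\sigma(\widetilde X)+\sigma(W))\big]\le(\kappa M)^2\Lambda/n+o(1)=o(1),$$
because $M\le\lambda^{14.2}$. When no position is heavy, $\widetilde X=X$. Comparison with (2) proves (3).

Let $x$ be the entry of $X$ in the first heavy position, or in position $1$ if there is none. Let $X'$ be $X$ with that entry deleted. For every map $\mathcal L$ from $(w-1)$-tuples to sets of at most $L=O(\lambda^{9.6})$ indices,
$$Q\big(y\in\mathcal L(X')\big)\le\eta+o(1).\tag{4}$$
To see this, fix a position $i$ and all other entries $X_{-i}$. For each candidate $y\in\mathcal L(X_{-i})$, at most $n/K$ values of $X_i$ make position $i$ heavy. By (1), the event that $i$ is heavy and $y\in\mathcal L(X_{-i})$ has probability at most $\Lambda L/K$. The sum over $i$ is $O(\lambda^{-0.4})$, so (4) follows from (3). By averaging, (4) also holds for a random map $\mathcal L$ independent of $(X,Y)$.

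*Step 4: That old index almost determines the new one.* Set
$$J=2^{\lceil(\kappa+1)/\eta\rceil},\qquad\Delta=J/\eta,$$
and let $\nu$ now be the law of $x$. Define a directed graph
$$\mathcal G=\{(i,j):\ \nu(i)>0,\ Q(y=j\mid x=i)\ge1/\Delta\}.$$
It has no loops, and its out-degrees are at most $\Delta$. We claim that
$$\zeta:=Q\big((x,y)\notin\mathcal G\big)\le4\eta+o(1).\tag{5}$$

Apply Step 2 with this $\nu$ and $M_0=\lambda^{3.1}$, obtaining new $M$ and $V$. Put $N=\lfloor M/(Jw)\rfloor$. Let $T$ be obtained by inserting $X'$ at a random place among $N-1$ independent uniform blocks of length $w-1$. Each value of $(x,X')$ has probability at most $w\Lambda n^{-w}$, and $w\Lambda/N\to0$. By Lemma 3(b), the law of $(x,T)$ is within $o(1)$ of $\nu\times\text{uniform}$.

Consider the following experiment. Independently draw $M-1$ indices of law $\mu$, indices $x_1,\dots,x_{M+1}$ of law $\nu$, and $M$ uniform indices. Let $S$ be the syndrome of all of them. From the uniform indices, form disjoint groups $T_1,\dots,T_J$, each made of $N$ blocks of length $w-1$.

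For all $a\in[M+1]$ and $g\in[J]$, conditionally independently, draw $y_{a,g}$ from the law of $y$ given $(x,T)=(x_a,T_g)$. Use any fixed law when this condition has probability zero. Put
$$U_a=\operatorname{span}\{h_{y_{b,g}}:\ b<a,\ g\in[J]\}.$$

For any one pair $(a,g)$, we may replace $(x_a,T_g,y_{a,g})$ by $(x,T,y)$ and generate all other variables by the same rules. This changes the law of the experiment by $o(1)$, uniformly in $(a,g)$. We obtain three estimates.

1. *The event $h_{y_{a,g}}\notin V(S)$ has probability at most $\eta+o(1)$.* After the replacement, $S=\sigma(X)+\sigma(W)$ with $W$ exactly as in (2).

2. *The event $y_{a,g}\in\operatorname{Tw}(U_a)$ has probability at most $\eta+o(1)$.* After the replacement, $U_a$ is a function of $X'$ and of randomness independent of $(X,Y)$. Lemma 1(b) gives $|\operatorname{Tw}(U_a)|\le2(JM)^3=O(\lambda^{9.6})$, so (4) applies.

3. *With probability at least $\zeta-\eta-o(1)$, the index $y_{a,g}$ differs from $y_{a,g'}$ for all $g'\ne g$.* Given $x_a$, these $J$ indices are independent, because they use disjoint groups. Up to $o(1)$ in total variation, each has the law of $y$ given $x=x_a$. When $(x_a,y_{a,g})\notin\mathcal G$, each of the others then equals $y_{a,g}$ with probability less than $1/\Delta$.

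Call $(a,g)$ *good* if the third event occurs and the first two do not. This has probability at least $\zeta-3\eta-o(1)$. Let $n_a$ count the good pairs with first entry $a$, and let $\rho_a$ be the rank of their columns $h_{y_{a,g}}$ modulo $U_a$.

These $n_a$ indices are distinct and are not twins for $U_a$. Their columns are therefore distinct modulo $U_a$, so $n_a\le2^{\rho_a}$. All good columns lie in $V(S)$, and those with first entry less than $a$ lie in $U_a$. Thus $\sum_a\rho_a\le\kappa M$. Since $0\le n_a\le J$, concavity gives
$$\frac{\log J}{J}\sum_an_a\le\sum_a\log(1+n_a)\le\sum_a(1+\rho_a)\le(\kappa+1)(M+1).$$
Taking expectations yields $(\zeta-3\eta-o(1))\log J\le\kappa+1$, which proves (5).

*Step 5: Such exchanges are too rare.* Call $j\in E'\setminus E$ *covered* if $(i,j)\in\mathcal G$ for some $i\in E$. Given $(E,E')$, the index $y$ is uniform on $E'\setminus E$. By (5) and Markov's inequality, with $Q$-probability at least $1/2$, at least $99\%$ of $E'\setminus E$ is covered.

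By (1), the probability that two members of $E'$ are joined by an edge or have a common in-neighbor is at most
$$\Lambda w^2(\Delta+\Delta^2)/n=o(1).$$
Outside this event, choose one covering edge for each of the $\ell$ covered indices. The tails of these edges are distinct and lie in $E\setminus E'$.

Give the edge $(i,j)$ the vector $h_i+h_j$. Since $\sigma(E)=\sigma(E')$, the chosen edge vectors add up to a sum of at most $2\ell/99\le\ell/30$ columns. So the following event has $Q$-probability at least $1/2-o(1)$:

> $(\ast)$ For some $\ell\ge1$, there are $\ell$ edges with distinct tails, all in $E$, whose vectors add up to a sum of at most $\ell/30$ columns.

If the vectors of a set $\mathcal A$ of edges span a space $U$ of dimension $\rho$, then all their tails lie in $\operatorname{Tw}(U)$. By Lemma 1(b),
$$|\mathcal A|\le\Delta\min(n,2\rho^3)\le2\Delta n^{2/3}\rho.$$
Apply Lemma 4 with every edge weight equal to $(2\Delta n^{2/3})^{-1}$ and with $\theta=n^{-1/6}$. Since $|\mathcal G|\le\Delta n$, any given vector is the sum of at most $2(2\Delta n^{5/6})^\ell$ sets of $\ell$ edges.

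There are at most $(n+1)^{\ell/30}\le(2\lambda)^\ell$ possible sums in $(\ast)$. By (1), any $\ell$ given distinct tails all lie in $E$ with probability at most $\Lambda(\lambda/n)^\ell$. Therefore
$$Q(\ast)\le2\Lambda\sum_{\ell\ge1}\big(4\Delta\lambda^2n^{-1/6}\big)^\ell=O(\lambda^{-2}).$$
This contradiction proves the theorem. ∎

We now prove the three lemmas. The choice of scale in the first resembles the entropy argument behind Montanari's pinning lemma [10], with extra noise in place of revealed symbols.

**Lemma 2 (A syndrome locates a small subspace).** *There is an absolute constant $\kappa$ such that the following holds for all large $n$. Let $h_1,\dots,h_n$ be binary vectors, let $\mu,\nu$ be laws on $[n]$, and let $M_0\ge1$. Then there are an integer $M\in[M_0,M_0n^{1/300}]$ and subspaces $V(s)$ of dimension at most $\kappa M$ such that*
$$\Pr[h_y\notin V(S)]\le10^{-3},$$
*where $S$ is the syndrome of an $M$-sample and $y$ is its first $\mu$-index.*

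*Proof.* Let $\Theta_M\in[0,3M\ln n]$ be the entropy of an $M$-sample given its syndrome. Let $\phi_M$ be the sum, over the three types, of the entropy of one index of that type given the syndrome.

In an $(M+1)$-sample, reveal one index of each type in turn. Just before an index is revealed, at least $M$ indices of every type are unrevealed, counting that index. Conditioning on the surplus can only lower its entropy. The chain rule therefore gives $\Theta_{M+1}\ge\phi_M+\Theta_M$. Hence $\Gamma_M:=M\phi_M-\Theta_M$ satisfies
$$\frac{\Gamma_M}{M(M+1)}\le\frac{\Theta_{M+1}}{M+1}-\frac{\Theta_M}{M}.$$
Over the allowed range of $M$, the right side sums to at most $3\ln n$, while $\sum1/(M+1)\ge(\ln n)/300-\ln3$. So some $M$ in the range has $\Gamma_M\le1000M$. Fix this $M$.

Let $P_s$ be the law of the sample given $S=s$, and let $\widetilde P_s$ be the product of its marginals. Then
$$\Gamma_M=\mathbb E\,D_{\rm KL}(P_S\|\widetilde P_S).$$
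Let $\pi_s$ be the law of $y$ given $S=s$, and choose $V(s)$ to maximize
$$\kappa M\,\pi_s\{j:h_j\in V\}-\dim V.$$
Comparison with $V=0$ gives $\dim V(s)\le\kappa M$. Comparison with larger subspaces shows that the columns outside $V(s)$, taken modulo $V(s)$ and weighted by $\alpha_j=\kappa M\pi_s(j)$, satisfy the hypothesis of Lemma 4.

Let $m$ count the $\mu$-indices of the sample whose columns lie outside $V(s)$. Once the $2M$ indices of the other types are fixed, the event that the syndrome equals $s$ prescribes the sum of these $m$ columns modulo $V(s)$. Using $\binom M\ell\le M^\ell/\ell!$ and Lemma 4 with $\theta=\kappa^{-1/2}$, we obtain
$$\mathbb E_{\widetilde P_s}\big[\kappa^{m/2}\,\mathbf 1\{\text{syndrome}=s\}\big]\le\mathrm e^{M/2}.$$
Jensen's inequality, applied under $P_s$ to $\kappa^{m/2}\widetilde P_s/P_s$, gives
$$\tfrac12(\ln\kappa)\,\mathbb E_{P_s}m\le D_{\rm KL}(P_s\|\widetilde P_s)+M/2.$$
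Averaging over $s$ yields $\Pr[h_y\notin V(S)]\le2001/\ln\kappa$. Take $\kappa$ large enough. ∎

The next lemma is a standard second-moment estimate. Its sequential use in Step 3 is in the spirit of the coupling for smoothed adversaries in [11].

**Lemma 3 (Hiding in a random list).** *Let $Z$ take values in a finite set $\Omega$. Form $T$ by inserting $Z$ at a uniformly random place among $N-1$ independent uniform elements of $\Omega$.*

*(a) If every value of $Z$ has probability at most $K/|\Omega|$, then the law of $T$ has divergence at most $K/N$ from the uniform law.*

*(b) If $u$ is a random index and every value of $(u,Z)$ has probability at most $K/(n|\Omega|)$, then the law of $(u,T)$ is within total variation $\sqrt{K/N}$ of $\operatorname{law}(u)\times\text{uniform}$.*

*Proof.* Let $\varrho\le K$ be the density of $Z$ with respect to the uniform law. The density of $T$ is $N^{-1}\sum_b\varrho(T_b)$. Its variance under the uniform law is at most $K/N$, and this variance bounds the divergence.

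For (b), apply (a) given $u=j$, with constant $K/(n\Pr[u=j])$. This constant has mean at most $K$. Pinsker's inequality finishes the proof. ∎

The last lemma is a weighted form of Rudin's inequality [12].

**Lemma 4 (Few tuples have a given sum).** *Let $(v_a)$ be a finite family of binary vectors with weights $\alpha_a\ge0$. Suppose that the total weight of every subfamily is at most its rank. Then, for every vector $s$ and every $\theta\ge0$,*
$$\sum_{\ell\ge0}\frac{\theta^\ell}{\ell!}\sum_{v_{a_1}+\dots+v_{a_\ell}=s}\alpha_{a_1}\cdots\alpha_{a_\ell}\le\mathrm e^{\theta^2\sum_a\alpha_a/2}.$$

*Proof.* Let $f$ be a uniform linear functional, and put $\chi_a=(-1)^{f(v_a)}$. The left side equals $\mathbb E\big[(-1)^{f(s)}\mathrm e^{\theta\sum_a\alpha_a\chi_a}\big]$.

By Edmonds' matroid polytope theorem [13], the hypothesis says exactly that $\alpha$ is a convex combination $\sum_I\gamma_I\mathbf 1_I$ of indicators of linearly independent subfamilies. Within each $I$, the signs $\chi_a$ are independent and uniform. Hölder's inequality bounds the expectation by
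$$\prod_I(\cosh\theta)^{\gamma_I|I|}=(\cosh\theta)^{\sum_a\alpha_a}.$$
Finally, $\cosh\theta\le\mathrm e^{\theta^2/2}$. ∎

**Remark 1.** The constants in the proof of Theorem 1 are very large, so it gives no estimate at practical lengths. The erasure bound below is explicit at every length.

### C. Binary Erasure Channel (BEC)

Let $A(z)=\sum_\ell A_\ell z^\ell$ be the weight enumerator of the code, and put
$$B(\xi)=\sqrt{1-\xi}\;\mathrm e^{\xi/(2(1-\xi))},\qquad0\le\xi<1.$$

**Theorem 2 (Availability two gives a square-root erasure threshold).** *For every binary linear code of length $n$ and availability $t\ge2$, and every $0\le\xi<1$,*
$$A\big(\xi/\sqrt{2n}\big)\le B(\xi).\tag{6}$$
*This has the following consequences.*

*(a) On the BEC with $p_e=\xi/\sqrt{2n}$, the expected number of unrecoverable symbols is bounded by a function of $\xi$ alone. Moreover, for every $\xi'\in(\xi,1)$,*
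$$P^{\rm BEC}_{\rm fail,block}\le(\xi/\xi')^{t+1}\big(B(\xi')-1\big).$$

*(b) For $w\le\sqrt{n/8}$, the fraction of uncorrectable erasure patterns of weight $w$ is at most*
$$\frac16\left(\frac{8w^2}{n}\right)^{(t+1)/2}.$$

*Proof.* For a uniform linear functional $f$ on syndromes, put $\chi_j(f)=(-1)^{f(h_j)}$ and $F=\sum_j\chi_j$. For $\beta\ge0$, define
$$Z(\beta)=\mathbb E\,\mathrm e^{\beta F},\qquad Z_j(\beta)=\mathbb E\big[\chi_j\mathrm e^{\beta F}\big].$$
Then $Z'=\sum_jZ_j$. The moment $\mathbb EF^\ell$ counts the $\ell$-tuples of indices with syndrome zero. In particular, $A(\beta)\le Z(\beta)$.

*Two copies.* Identity (7) below is a case of the switching lemma for random currents [14], [15]. We derive it by Ginibre's change of variables [16]. If $f$ and $g$ are independent and uniform, so are $f$ and $f+g$. Therefore
$$Z_j^2=\mathbb E_{f,g}\Big[\chi_j(g)\,\mathrm e^{\beta\sum_i\chi_i(f)(1+\chi_i(g))}\Big].$$
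Expand the exponential over tuples $\mathbf i=(i_1,\dots,i_\ell)$, and let $U_{\mathbf i}$ be the span of their columns. Averaging over $f$ keeps only the tuples with $\sigma(\mathbf i)=0$. The product $\prod_b(1+\chi_{i_b}(g))$ equals $2^\ell$ if $g$ vanishes on $U_{\mathbf i}$, and equals $0$ otherwise. With
$$\omega(\mathbf i)=\frac{\beta^\ell}{\ell!}\,2^{\ell-\dim U_{\mathbf i}},$$
we obtain
$$Z_j^2=\sum_{\sigma(\mathbf i)=0}\omega(\mathbf i)\,\mathbf 1[h_j\in U_{\mathbf i}],\qquad Z^2=\sum_{\sigma(\mathbf i)=0}\omega(\mathbf i).\tag{7}$$
The second identity comes from the same calculation without the factor $\chi_j(g)$.

A nonempty tuple of syndrome zero has rank at most $\ell-1$. By Lemma 1(a), its span contains at most $\binom\ell2$ columns. This bound also holds for the empty tuple. Summing (7) over $j$ and using the Cauchy–Schwarz inequality gives
$$\frac{(Z')^2}{n}\le\sum_jZ_j^2\le\frac{\beta^2}{2}(Z^2)''.\tag{8}$$

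*Integration.* Put $v=Z'/Z$. This function is smooth, and it is positive for $\beta>0$. Inequality (8) reads $v^2/n\le\beta^2(2v^2+v')$, or
$$-\Big(\frac1v\Big)'\ge\frac1{n\beta^2}-2.$$
Integrate from $\beta=\xi/\sqrt{2n}$ to $b=1/\sqrt{2n}$, and discard the positive term $1/v(b)$:
$$\frac1{v(\beta)}\ge\frac1{n\beta}-\frac1{nb}-2(b-\beta)=\frac{(1-\xi)^2}{n\beta}.$$
Since $Z(0)=1$, a second integration gives
$$\ln Z\big(\xi/\sqrt{2n}\big)\le\int_0^\xi\frac{u\,du}{2(1-u)^2}=\ln B(\xi).$$
This proves (6).

*Consequences.* Decoding fails only if the support of a nonzero codeword is erased, and every unrecoverable symbol belongs to such a support. The failure probability and the expected number of unrecoverable symbols are thus at most
$$\sum_{\ell\ge t+1}A_\ell p_e^\ell\qquad\text{and}\qquad\sum_\ell\ell A_\ell p_e^\ell,$$
respectively. Compare these sums termwise with (6) at $\xi'$. The first is at most $(\xi/\xi')^{t+1}(B(\xi')-1)$. The second is at most $B(\xi')\max_\ell\ell(\xi/\xi')^\ell$. This proves (a).

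A uniform $w$-set contains a given $\ell$-set with probability at most $(w/n)^\ell$. The same comparison therefore applies with $p_e=w/n$ and $\xi\le\xi'=1/2$. Since $B(1/2)=\sqrt{\mathrm e/2}<7/6$, this proves (b). ∎

**Remark 2.** A simple graph with $n$ edges has at most $(2n)^{\ell/2}/(2\ell)$ cycles of length $\ell$, by an eigenvalue argument (see [17]). Theorem 2 shows that the same growth rate $\sqrt{2n}$ bounds the codeword counts of every binary linear code with availability two.

**Example 2 (Numerical example).** Let $n=10^6$, $t=4$, and $w=100$. The worst-case guarantee is four erasures. By Theorem 2(b), every such code corrects all but a fraction $3.1\times10^{-4}$ of the patterns of $100$ erasures. A shortened BCH code with the same length and worst-case guarantee has at most $40$ check bits, and corrects none of them.

## IV. Limiting Examples

Theorems 1 and 2 concern all codes of a given availability, so we test them against explicit codes rather than simulations. The codes in parts (a), (c), and (d) below are classical.

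**Theorem 3.** *Each of the following holds for a family of binary linear codes with $n\to\infty$.*

*(a) The availability is three, and almost all error patterns of weight two are uncorrectable.*

*(b) The availability is any prescribed constant $t$, and almost all error patterns of weight $2t(n/2)^{1/3}$ are uncorrectable.*

*(c) The availability is two, and for every fixed $\xi>1$, the BEC with $p_e=\xi/\sqrt{2n}$ leaves $\Omega(\sqrt n)$ symbols unrecoverable with probability tending to one.*

*(d) The availability is any prescribed constant $t$, and no erasure pattern of weight greater than $t\sqrt n$ is correctable.*

*Proof.* (a) Take the $N\times N$ arrays with even row and column sums. An entry is recovered from the rest of its row, from the rest of its column, and from the $(N-1)^2$ entries outside both. Two errors in different rows and columns have the same syndrome as errors at the other two corners of their rectangle.

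(b) Let $q\ge\max(t,3)$ be a prime power, and fix $t$ points of $\mathbb F_q$. For each polynomial $g$ over $\mathbb F_q$ of degree at most two, take two symbols $c_{g,1}$ and $c_{g,2}$, so that $n=2q^3$. Impose $c_{g,1}=c_{g,2}$ for all $g$. For each chosen point $a$ and each $b\in\mathbb F_q$, also impose
$$\sum_{g:\,g(a)=b}c_{g,1}=0.$$
Each chosen point expresses a symbol of $g$ as a sum over the other polynomials that agree with $g$ there. Another polynomial occurs for at most two points, and we use a different copy of its symbol each time. This gives $t$ disjoint recovery sets.

Let $w=2tq=o(\sqrt n)$. Almost all $w$-sets involve $w$ different polynomials. The $2^w$ patterns on a given set of $w$ polynomials violate the same equality checks, so they have at most $2^{tq}$ syndromes. At most a fraction $2^{-tq}$ of them are correctable.

(c) Take the cycle code of the complete graph on $N$ vertices, with $n=\binom N2$. The two endpoints of an edge give disjoint recovery sets. The erased edges form a random graph whose mean degree tends to $\xi$, and those lying on its cycles are unrecoverable. For $\xi>1$, with probability tending to one, the giant component has $\Omega(N)$ more edges than vertices [18]. Hence $\Omega(N)$ edges lie on cycles.

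(d) Index the symbols by $\mathbb F_q^2$, and impose even parity on all lines in $t$ directions. The availability is $t$, and the redundancy is at most $tq=t\sqrt n$. ∎

**Remark 3.** At fixed locality, the numbers of correctable erasures and errors in [1] differ by a factor of about two. With fixed $t\ge2$ and unrestricted locality, the best guarantees differ by a power of $n$. The erasure threshold has order $n^{1/2}$, while the error threshold is $O(n^{1/3})$.

## V. Conclusion

For binary linear codes, availability alone forces a polynomial gap between worst-case guarantees and typical performance, even when MLD cannot exploit it. Two recovery sets per symbol give a square-root erasure threshold, and the cycle code of the complete graph attains the least such threshold. Four is the least availability that guarantees the correction of polynomially many random errors.

We have not determined the best exponent for errors. For each fixed $t\ge4$, it lies between $1/30$ and $1/3$. It also remains open whether an efficient decoder can achieve a positive exponent for all these codes.
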